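# Sharp Expansions for Convex Learning from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convex estimators of du Plessis, Niu and Sugiyama (2015) for classification from positive and unlabeled data (*PU classification*). These estimators and their objective values are known to converge at the parametric rate. However, a rate does not identify the error, and for the double hinge loss the usual linear approximation of the error can fail. In this paper, we determine the accuracy of a *nonlinear* expansion that needs no assumption on the distribution. With $n$ samples of each kind and $3\le m\le n$ basis functions, its worst-case remainder has exact order $m^{1/6}n^{-2/3}$ for the estimator and $n^{-5/4}+m^{1/3}n^{-4/3}$ for the objective value. The upper and lower bounds match up to absolute constants, also for unequal sample sizes and for infinite-dimensional models with arbitrary eigenvalue decay. The lower bounds are attained by the double hinge loss.

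## 1. Introduction

Suppose that a binary classifier must be trained from $n$ positive and $n'$ unlabeled samples. For this task, du Plessis et al. (2015) gave an unbiased convex objective and proposed the *double hinge loss*. Their main theoretical result is that, for a fixed finite basis, the minimizer and the minimum converge at the rate $\mathcal O_p(n^{-1/2}+n'^{-1/2})$. Several situations call for more than this rate:

- *Assessing uncertainty* requires the leading term of the error, together with a bound on the rest.
- *Discrete features* may put positive probability on a kink of the loss. The expected objective then has no Hessian.
- *Kernel models* have many or infinitely many basis functions, so the dependence on the model size matters.

Later analyses of PU classification have mainly bounded the excess risk (Niu et al., 2016; Kiryo et al., 2017; Coudray et al., 2022; Mansouri & Ben-David, 2025). Leading terms are known for the logistic PU estimator (Song et al., 2020) and for kernel methods with twice differentiable losses (Hable, 2012). For losses with kinks, the standard results assume regularity of the distribution near the kinks (Koo et al., 2008).

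To avoid such assumptions, we compare the estimator with the exact minimizer of the *expected* objective after a random linear tilt. The key idea of the proof is to separate the samples by how much their loss differs between these two solutions. Large differences are rare and are controlled by stability. Small differences are controlled by an information bound and a geometric inequality.

We prove finite-sample expansions of both the minimizer and the minimum, which imply the theorems of du Plessis et al. (2015). We then show that both remainder bounds are sharp. For fixed dimension and $n=n'$, the remainder of the minimizer is $\mathcal O_p(n^{-2/3})$ under every distribution, and under some distribution it is not $o_p(n^{-2/3})$.

## 2. Convex PU classification

In this section, we fix the setting and recall the result to be improved.

**Formulation:** The positive samples $x_1,\dots,x_n\sim p(x|y=1)$ and the unlabeled samples $x'_1,\dots,x'_{n'}\sim p(x)$ are independent, and the class prior $\pi$ is known. We write $P_1,P$ for the expectations under these two distributions and $\widehat P_1,\widehat P$ for the sample averages.

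The model is $g(x)=\langle\alpha,\varphi(x)\rangle$, where $\varphi$ takes values in the unit ball of a separable Hilbert space $\mathcal H$. Any bounded basis can be rescaled to this form. As in the analysis of du Plessis et al. (2015), there is no unregularized offset.

Let $\ell$ be convex with $\ell(z)-\ell(-z)=-z$, and put $\psi(z)=\ell(-z)$. For $\lambda>0$, the expected objective is

$$J(\alpha)=-\pi P_1\langle\alpha,\varphi\rangle+P\psi(\langle\alpha,\varphi\rangle)+\frac\lambda2\|\alpha\|^2 .$$

The empirical objective $\widehat J$ uses $\widehat P_1,\widehat P$ instead. Their minimizers are $\alpha^*$ and $\widehat\alpha$.

Unless stated otherwise, $\ell$ is non-increasing, so that all slopes of $\psi$ lie in $[0,1]$. This covers the logistic, modified Huber and perceptron losses, and the double hinge loss, for which $\psi(z)=\max\{0,(1+z)/2,z\}$. Theorem 6 also treats the remaining convex losses.

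**Convergence at the parametric rate:** Theorems 4, 6 and 8 of du Plessis et al. (2015) concern the squared, logistic and double hinge losses with $\mathcal H=\mathbb R^m$ fixed. They state that

$$\|\widehat\alpha-\alpha^*\|+|\widehat J(\widehat\alpha)-J(\alpha^*)|=\mathcal O_p(n^{-1/2}+n'^{-1/2}).\tag{1}$$

## 3. Nonlinear expansion for PU classification

In this section, we define the leading terms of the two errors in Eq. (1).

**Formulation:** Let $\chi_x$ be convex 1-Lipschitz functions, measurable in $x$. We use the standard formula

$$\partial_u\,P\chi_x(\langle u,\varphi\rangle)=\big\{P[d\varphi]:\ d\text{ measurable},\ d(x)\in\partial\chi_x(\langle u,\varphi(x)\rangle)\big\}.\tag{2}$$

It holds because the set on the right is convex and weakly compact, and its support function is the directional derivative.

By Eq. (2), there is a function $s(x)\in\partial\psi(\langle\alpha^*,\varphi(x)\rangle)$ with $P[s\varphi]+\lambda\alpha^*=\pi P_1\varphi$. Fix any such $s$, and define the *score* and its scale by

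$$Z=\pi(\widehat P_1-P_1)\varphi-(\widehat P-P)[s\varphi],\qquad \sigma^2=\frac{\pi^2}{n}+\frac1{n'} .$$

Then $\mathbb EZ=0$ and $\mathbb E\|Z\|^2\le\sigma^2$. For $z\in\mathcal H$, consider the tilted problem

$$\Phi(z)=\max_h\big\{\langle z,h\rangle-J(\alpha^*+h)+J(\alpha^*)\big\},$$

and let $T(z)$ be its maximizer. Both maps are deterministic, with $\|T(z)\|\le\|z\|/\lambda$ and $0\le\Phi(z)\le\|z\|^2/(2\lambda)$. We define the remainders $R_\alpha$ and $R_J$ by

$$\begin{aligned}\widehat\alpha-\alpha^*&=T(Z)+R_\alpha,\\ \widehat J(\widehat\alpha)-J(\alpha^*)&=\big[\widehat J(\alpha^*)-J(\alpha^*)\big]-\Phi(Z)+R_J .\end{aligned}\tag{3}$$

The bracket is a sum of two centered sample means.

**Normalized version:** With $g^*=\langle\alpha^*,\varphi\rangle$, put

$$\chi_x(z)=\lambda\psi\big(g^*(x)+z/\lambda\big)-\lambda\psi(g^*(x))-s(x)z,\qquad r_u(x)=\chi_x(\langle u,\varphi(x)\rangle).$$

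Each $\chi_x$ is convex, non-negative, 1-Lipschitz and zero at zero. Let $S(y)$ and $\widehat S(y)$ be the minimizers of

$$F_y(u)=Pr_u+\tfrac12\|u\|^2-\langle y,u\rangle,\qquad \widehat F_y(u)=\widehat Pr_u+\tfrac12\|u\|^2-\langle y,u\rangle .$$

Substitution gives $\widehat F_Z(u)=\lambda[\widehat J(\alpha^*+u/\lambda)-\widehat J(\alpha^*)]$, and $F_0$ is related to $J$ in the same way. Hence

$$\lambda R_\alpha=\widehat S(Z)-S(Z),\qquad \lambda R_J=\min\widehat F_Z-\min F_Z .\tag{4}$$

**Squared and logistic losses:** Here $J$ has a Hessian $H$ at $\alpha^*$, and $T(z)=H^{-1}z+o(\|z\|)$. This is the familiar linear term.

**Double hinge loss:** Here $T$ can be nonlinear at every scale. Let $\mathcal H=\mathbb R$, let $\varphi=-1$ on a set of negative patterns of probability $2\lambda$, and let $\varphi=0$ elsewhere. Then $\alpha^*=1$ and $T(z)=\min\{z,0\}/\lambda$ for $|z|\le\lambda$.

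## 4. Discussion

In this section, we relate Eq. (3) to earlier work on M-estimation.

The first-order inequality $\|\widehat\alpha-\alpha^*\|\le\|Z\|/\lambda$ is dimension-free, and bounds of this kind are well known for kernel methods (Steinwart & Christmann, 2008, Chapter 5). The task is to show that $R_\alpha$ has smaller order than this bound.

With a linear leading term, such a statement is a *Bahadur representation*. For sample quantiles with a regular density, the remainder has order $n^{-3/4}$ (Bahadur, 1966; Kiefer, 1967). There are extensions to convex M-estimators (Niemiro, 1992), to the linear support vector machine (Koo et al., 2008), and to growing dimension (Cattaneo et al., 2024; Zhou et al., 2026). They rely on second-order smoothness of the expected objective. Under their assumptions, these results can give smaller remainders than ours.

Approximating an estimator by a linearly perturbed population problem is an idea from stochastic programming (King & Rockafellar, 1993; Shapiro, 1993). Non-Gaussian limits for non-smooth convex losses appear in Knight (1998) and Brunel (2025). These results are asymptotic and finite-dimensional, and they impose local regularity conditions. Our contribution is the exact finite-sample accuracy of the approximation without such conditions. We know of no earlier published result that determines it.

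## 5. Theoretical Analysis

In this section, we establish matching upper and lower bounds on $R_\alpha$ and $R_J$. All proofs are in Appendix A. The letters $c,C,C_0$ denote positive absolute constants.

Let $t_k$ be the sum of all but the $k$ largest eigenvalues of $P[\varphi\otimes\varphi]$, and define

$$\rho=\min\Big\{1,\ \inf_{k\ge1}\big[(\sigma^4n'k)^{1/3}+t_k\big]\Big\}.\tag{5}$$

We write $c_\tau(z)=\max\{-\tau,\min\{z,\tau\}\}$ and $\bar c_\tau(z)=z-c_\tau(z)$. Both functions are non-decreasing and 1-Lipschitz.

We start from standard consequences of strong convexity (cf. Bousquet & Elisseeff, 2002).

**Lemma 1.** *The map $S$ is 1-Lipschitz, $\|S(y)\|\le\|y\|$, and $Pr_{S(y)}\le\|y\|^2/4$. The same holds for $\widehat S$ and $\widehat P$. For fixed $y$, replacing one unlabeled sample moves $\widehat S(y)$ by at most $2/n'$.*

The score depends on the same samples as $\widehat S$. We measure this dependence by mutual information, following Russo & Zou (2016) and Xu & Raginsky (2017). As in Bu et al. (2020), we apply it to parts of the sample. The next lemma bounds the information about one half of the sample without a logarithmic factor.

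**Lemma 2.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. centered vectors in the unit ball of $\mathbb R^k$, where $k\le N$. Let $b=\sqrt{k/N}$, and let $\omega$ be an independent standard Gaussian vector. For $1\le M\le(N+1)/2$,*

$$I\Big(\xi_1,\dots,\xi_M\,;\ \sum_{j=1}^N\xi_j+b^{-1/2}\omega\Big)\le2k .$$

The following geometric inequality produces the exponent $1/3$ in Eq. (5).

**Lemma 3.** *Let $v_1,\dots,v_M$ lie in the unit ball of $\mathcal H$, let $\Pi$ be an orthogonal projection of rank $k$, and put $\Theta=\sum_j\|v_j-\Pi v_j\|^2$. For independent standard Gaussian variables $\omega_j$ and any $\kappa>0$,*

$$\mathbb E\sup_h\Big\{\sum_j\omega_j\langle v_j,h\rangle-\kappa\sum_j|\langle v_j,h\rangle|-\tfrac12\|h\|^2\Big\}\le4\Theta+\frac{16k}{\kappa^2}.$$

We pass from expectations to exponential moments by an infimum-convolution argument in the manner of Maurey (1991) and Samson (2007). The negative terms play the role of the offsets of Liang et al. (2015).

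**Lemma 4.** *Let $X_1,\dots,X_M$ be i.i.d. with expectation $P$. Let $(f_h)$ be a countable family with $|f_h|\le1/4$, and let $\mathrm{pen}(h)$ be real and bounded below. With $w_h=2f_h^2+2Pf_h^2$,*

$$\log\mathbb E\exp\sup_h\Big\{\sum_j(f_h-w_h)(X_j)-\mathrm{pen}(h)\Big\}\le\mathbb E\sup_h\Big\{\sum_jf_h(X_j)-\mathrm{pen}(h)\Big\}.$$

**Lemma 5.** *Let $v(x)$ satisfy $\|v\|\le1$ and $P\|v-\Pi v\|^2\le t$ for an orthogonal projection $\Pi$ of rank $k$. Let $\widehat P_M$ be the average over $M$ i.i.d. samples. For $\tau>0$ and $0<\kappa\le1/8$, put $\eta=\kappa M/\tau$ and*

$$U=\sup_h\Big\{(P-\widehat P_M)c_\tau(\langle v,h\rangle)-17\kappa P|\langle v,h\rangle|-\tfrac12\|h\|^2\Big\}.$$

*Then $\eta^{-1}\log\mathbb Ee^{\eta U}\le C\,[\,t/M+k/(\kappa M)^2\,]$.*

These lemmas lead to the main result.

**Theorem 6.** *For every distribution and all $n,n',\pi,\lambda$,*

$$\mathbb E\|R_\alpha\|^2\le\frac{C\rho}{\lambda^2n'},\qquad \mathbb E|R_J|\le\frac C\lambda\Big(\frac{\sigma^{3/2}}{\sqrt{n'}}+\frac\rho{n'}\Big).$$

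*If $\ell$ is not monotone, as with the squared loss, the same bounds hold with a constant depending only on $\ell$ and $\lambda$.*

For every $k$ we have $\rho/n'\le\sigma^2[(k/n')^{1/3}+t_k]$. So for any fixed problem, even in infinite dimension, $\|R_\alpha\|=o_p(\sigma)$ and $R_J=o_p(\sigma^2)$ as $n,n'\to\infty$. In particular, Eq. (1) follows from Eq. (3).

Next, we show that neither bound can be improved, whatever the decay of the eigenvalues.

**Theorem 7.** *Let $\ell$ be the double hinge loss, $0<\pi\le1/2$, and $C_0\sigma\le\lambda\le1/200$. Let $1=\bar t_1=\bar t_2\ge\bar t_3\ge\dots\ge0$, and let $\bar\rho$ be given by Eq. (5) with $\bar t_k$ in place of $t_k$. Among the problems with $t_k\le\bar t_k$ for all $k$, there is one in which every measurable map $\Gamma$ satisfies*

$$\mathbb E\|\widehat\alpha-\alpha^*-\Gamma(Z)\|^2\ge\frac{c\bar\rho}{\lambda^2n'},$$

*and there is one in which*

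$$\mathbb E|R_J|\ge\frac c\lambda\Big(\frac{\sigma^{3/2}}{\sqrt{n'}}+\frac{\bar\rho}{n'}\Big).$$

Thus no other function of the score has a better worst-case order than $T$. The problems in Theorem 7 depend on the sample sizes, but the exponent $2/3$ is also sharp for a fixed distribution.

**Theorem 8.** *Let $\ell$ be the double hinge loss, $0<\pi\le1/2$, and $0<\lambda\le1/200$. There is a single problem with $\mathcal H=\mathbb R^3$ in which $\|R_\alpha\|$ is not $o_p(n^{-2/3})$ as $n=n'\to\infty$.*

For $n=n'$ and $\pi,\lambda$ as in Theorem 7, Table 1 lists the resulting orders. In particular, the worst-case remainder of the estimator is $o(n^{-1/2})$ for fixed $\lambda$ if and only if $m=o(n)$.

*Table 1. Exact worst-case orders for the double hinge loss when $n=n'$.*

| Model | $\lambda(\mathbb E\Vert R_\alpha\Vert^2)^{1/2}$ | $\lambda\,\mathbb E\lvert R_J\rvert$ |
|---|---|---|
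| Dimension $3\le m\le n$ | $m^{1/6}n^{-2/3}$ | $n^{-5/4}+m^{1/3}n^{-4/3}$ |
| $t_k\le(2/k)^{a}$, fixed $a>0$ | $n^{-1/2-a/(6a+2)}$ | $n^{-5/4}+n^{-1-a/(3a+1)}$ |
| Unrestricted | $n^{-1/2}$ | $n^{-1}$ |

## 6. Conclusion

We strengthened the convergence theorems for convex PU classification to expansions that hold for every distribution and in any dimension. For the double hinge loss, the worst-case remainders of both the estimator and the objective value were determined up to absolute constants. Like the original theorems, our results concern the regularized solution with a known class prior and no unregularized offset.

## A. Proofs

Throughout, $N=n'$. All suprema over $\mathcal H$ are of continuous functions, so they may be taken over a countable dense set. We use two known inequalities.

The *Donsker–Varadhan inequality* states that $\mathbb E_Qf\le\mathrm{KL}(Q\|Q')+\log\mathbb E_{Q'}e^f$. Applied to a joint law and the product of its marginals, it gives, for bounded $U$ and $\eta>0$,

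$$\mathbb EU(\mathcal X,Y)\le\eta^{-1}\Big[I(\mathcal X;Y)+\sup_y\log\mathbb Ee^{\eta U(\mathcal X,y)}\Big].\tag{6}$$

The second is *symmetrization and contraction* (Ledoux & Talagrand, 1991), in the form that allows an additive term (Meir & Zhang, 2003). Let $W=M^{-1}\sum_j\epsilon_jv(X_j)$ with independent uniform signs $\epsilon_j$. For a 2-Lipschitz function $\phi$ and a deterministic penalty $\Omega$,

$$\mathbb E\sup_h\big\{(\widehat P_M-P)\phi(\langle v,h\rangle)-\Omega(h)\big\}\le\mathbb E\sup_h\big\{4\langle W,h\rangle-\Omega(h)\big\}.\tag{7}$$

### A.1. Proof of Lemma 1

The map $S$ is a proximal map, so it is 1-Lipschitz. For $u=S(y)$, strong convexity gives $F_y(u)+\frac12\|u\|^2\le F_y(0)=0$. Thus $Pr_u+\|u\|^2\le\|y\|\|u\|$, which yields both bounds. The argument for $\widehat S$ is the same.

Replacing a sample adds a $(2/N)$-Lipschitz function to $\widehat F_y$. Adding the strong convexity inequalities at the old and new minimizers $u,u'$ gives $\|u-u'\|^2\le(2/N)\|u-u'\|$. □

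### A.2. Proof of Lemma 2

Let $V_j=\sum_{i\le j}\xi_i+b^{-1/2}\omega$. Its covariance is $A_j=j\Sigma+b^{-1}I$, where $\Sigma=\mathrm{Cov}(\xi_1)$. Let $H_j$ be its differential entropy, and put $L_j=\frac12\log\det A_j$. The information to be bounded equals $H_N-H_K$ with $K=N-M$. Note that

$$L_{j+1}-L_j\le\tfrac12\mathrm{tr}(A_j^{-1}\Sigma)\le b/2 .$$

For $|z|\le b\le1$ we have $e^z\le1+z+\frac{1+b}2z^2$. Hence, for any fixed $w$ with $\|w\|\le b$,

$$\log\mathbb Ee^{\langle w,V_j\rangle}\le\tfrac{1+b}2\,w^\top A_jw .$$

Apply the Donsker–Varadhan inequality to the law of $V_j$ given $\xi_j$ and the unconditional law of $V_j$, with the test function $\langle A_j^{-1}\xi_j,\cdot\rangle$. Averaging over $\xi_j$ gives

$$H_j-H_{j-1}=I(\xi_j;V_j)\ge\tfrac{1-b}2\mathrm{tr}(A_j^{-1}\Sigma)\ge(1-b)(L_{j+1}-L_j).$$

So $H_K-H_0\ge(1-b)(L_{K+1}-L_1)$. The Gaussian maximizes entropy for a given covariance, so $H_N-H_0\le L_N-L_0$. Finally, $N\le2(K+1)$ gives $A_N\preceq2A_{K+1}$. Therefore

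$$H_N-H_K\le(L_N-L_{K+1})+(L_1-L_0)+b(L_{K+1}-L_1)\le\frac{k\log2}2+\frac b2+\frac{b^2N}2\le2k .\qquad□$$

### A.3. Proof of Lemma 3

Write $V\omega=\sum_j\omega_jv_j$. Let $h=h(\omega)$ be the maximizer, and put $z_j=\langle v_j,h\rangle$. Optimality along the ray through $h$ gives

$$\langle\omega,z\rangle=\kappa\|z\|_1+\|h\|^2,$$

so the supremum equals $\frac12\|h\|^2$. With $G=\mathbb E\langle\omega,z\rangle<\infty$, we have $\mathbb E\|h\|^2\le G$ and $\mathbb E\|z\|_1\le G/\kappa$.

The vector $h$ is a proximal map evaluated at $V\omega$, and it lies in the span of the $v_j$. It is Lipschitz in $\omega$. Firm non-expansiveness gives $\|\partial_jh\|^2\le\langle v_j,\partial_jh\rangle=\partial_jz_j$ almost everywhere. Gaussian integration by parts then yields $\mathbb E\sum_j\|\partial_jh\|^2\le G$.

Let $Q$ be the orthogonal projection of $\mathbb R^M$ onto the range of $V^*\Pi$. Its rank is at most $k$, and $\Pi V(I-Q)=0$. Applying $c_\tau$ and $\bar c_\tau$ coordinatewise, we have

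$$\langle\omega,z\rangle=\langle V(I-Q)\omega,h\rangle+\langle Q\omega,c_\tau(z)\rangle+\langle Q\omega,\bar c_\tau(z)\rangle .$$

By Cauchy–Schwarz, the first term has expectation at most $\sqrt{\Theta G}$. Since $\|c_\tau(z)\|^2\le\tau\|z\|_1$, the second has expectation at most $\sqrt{k\tau G/\kappa}$. By integration by parts, the expectation of the third is

$$\mathbb E\sum_j\mathbf 1\{|z_j|>\tau\}\Big\langle v_j,\sum_iQ_{ji}\partial_ih\Big\rangle\le\Big(\frac{\mathbb E\|z\|_1}{\tau}\Big)^{1/2}\Big(\mathbb E\sum_i\|\partial_ih\|^2\Big)^{1/2}\le\frac G{\sqrt{\kappa\tau}} .$$

Taking $\tau=4/\kappa$ gives $\sqrt G\le2\sqrt\Theta+4\sqrt k/\kappa$. Hence $G/2\le4\Theta+16k/\kappa^2$. □

### A.4. Proof of Lemma 4

First let $M=1$, and put $\Lambda(x)=\sup_h\{f_h(x)-\mathrm{pen}(h)\}$. The oscillation of $\Lambda$ is at most $1/2$.

Fix $x$ and $h$, and let $a=f_h(x)-\mathrm{pen}(h)\le\Lambda(x)$. Since $a-\Lambda(x')\le f_h(x)-f_h(x')$, we have $P(a-\Lambda)_+^2\le w_h(x)$. The map $a\mapsto a-P(a-\Lambda)_+^2$ is non-decreasing for $a\le\Lambda(x)$. Thus

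$$\sup_h\{f_h(x)-w_h(x)-\mathrm{pen}(h)\}\le\Lambda(x)-P(\Lambda(x)-\Lambda)_+^2 .$$

Let $D=\Lambda(X)-\Lambda(X')$ for independent copies $X,X'$. By Jensen's inequality, it suffices to show that $\mathbb Ee^{D-D_+^2}\le1$. This holds because $D$ is symmetric and, for $0\le d\le1/2$,

$$\tfrac12\big(e^{d-d^2}+e^{-d}\big)=e^{-d^2/2}\cosh(d-d^2/2)\le1 .$$

For general $M$, let $\Lambda_i=\sup_h\{\sum_jf_h(X_j)-\sum_{j\le i}w_h(X_j)-\mathrm{pen}(h)\}$. Subscripts on $\mathbb E$ will indicate which samples are integrated. The case $M=1$ and Hölder's inequality give

$$\log\mathbb E_{\le i}e^{\Lambda_i}\le\log\mathbb E_{<i}e^{\mathbb E_i\Lambda_{i-1}}\le\mathbb E_i\log\mathbb E_{<i}e^{\Lambda_{i-1}} .$$

Take expectations and chain these inequalities from $i=M$ down to $i=1$. □

### A.5. Proof of Lemma 5

Put

$$\phi_h=c_\tau(\langle v,h\rangle),\qquad f_h=\frac\kappa\tau\big(8\kappa|\phi_h|-\phi_h\big),\qquad\Omega(h)=\kappa P|\langle v,h\rangle|+\tfrac12\|h\|^2 .$$

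Then $|f_h|\le2\kappa\le1/4$ and $2f_h^2\le8\kappa^2|\phi_h|/\tau$. Consequently,

$$\sum_j(f_h-w_h)(X_j)-MPf_h\ge\eta\big[(P-\widehat P_M)\phi_h-16\kappa P|\phi_h|\big].$$

Apply Lemma 4 with $\mathrm{pen}(h)=MPf_h+\eta\Omega(h)$, and then Eq. (7). This gives

$$\eta^{-1}\log\mathbb Ee^{\eta U}\le K:=\mathbb E\sup_h\{4\langle W,h\rangle-\Omega(h)\}<\infty .$$

Next, write $4\langle W,h\rangle-\Omega(h)$ as

$$\tfrac12\Big[8\langle W,h\rangle-\kappa\widehat P_M|\langle v,h\rangle|-\tfrac12\|h\|^2\Big]+\tfrac12\Big[\kappa(\widehat P_M-P)|\langle v,h\rangle|-\Omega(h)\Big].$$

By Eq. (7), the expected supremum of the second bracket is at most $K$. So $K$ is at most the expected supremum of the first bracket.

By Jensen's inequality, this does not decrease when $8\epsilon_j$ is replaced by $a\omega_j$, where the $\omega_j$ are standard Gaussian and $a=8/\mathbb E|\omega_1|$. Substitute $h=(a/M)h'$ and apply Lemma 3 given the samples, with $\kappa/a$ in place of $\kappa$. We obtain

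$$K\le\frac{a^2}{M^2}\Big(4Mt+\frac{16a^2k}{\kappa^2}\Big).\qquad□$$

### A.6. Proof of Theorem 6

Fix $k\le\dim\mathcal H$ with $\sigma^4Nk<1$, so that $k<N$. Other values of $k$ do not affect Eq. (5). Let $\Pi$ project onto the first $k$ eigenvectors of $P[\varphi\otimes\varphi]$, and put

$$b=\sqrt{\frac kN},\qquad\kappa=\frac18\Big(\frac k{\sigma^2N^2}\Big)^{1/3},\qquad\tau=\frac1{\kappa N},\qquad\mathcal R=\frac{(\sigma^4Nk)^{1/3}+t_k}N .$$

Then $\kappa\le1/8$, and each of $\kappa\sigma^2$, $k/(\kappa N)^2$, $t_k/N$ and $b/N$ is at most $64\mathcal R$. Steps 1–5 prove the theorem with $\mathcal R$ in place of $\rho/N$. Step 6 proves it with $1/N$ in place of $\rho/N$.

**Step 1 (adding noise to the score):** Let $\xi_j=\frac12\Pi\big(P[s\varphi]-s(x'_j)\varphi(x'_j)\big)$, and let $\omega$ be an independent standard Gaussian vector in the range of $\Pi$. Define

$$Y=\pi(\widehat P_1-P_1)\varphi+\frac2N\Big(\sum_j\xi_j+b^{-1/2}\omega\Big).$$

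Expanding the moments of these sums of independent centered vectors gives

$$\mathbb E\|Y-Z\|^2\le(t_k+4b)/N,\qquad\mathbb E\|Y\|^2\le5\sigma^2,\qquad\mathbb E\|Y\|^4\le C\sigma^4 .$$

Put $\widehat u=\widehat S(Y)$, $\widetilde u=S(Y)$ and $\Delta=\widehat u-\widetilde u$. The function $D(y)=\min\widehat F_y-\min F_y$ has the 2-Lipschitz gradient $S-\widehat S$. So Eq. (4) gives

$$\lambda\|R_\alpha\|\le\|\Delta\|+2\|Y-Z\|,\qquad\lambda|R_J|\le|D(Y)|+\|Y-Z\|\big(\|\Delta\|+2\|Y-Z\|\big).$$

It remains to prove $\mathbb E\|\Delta\|^2\le C\mathcal R$ and $\mathbb E|D(Y)|\le C(\mathcal R+\sigma^{3/2}/\sqrt N)$.

**Step 2 (basic inequality):** By Eq. (2), for each $y$ there is $d_y(x)\in\partial\chi_x(\langle S(y),\varphi(x)\rangle)\subset[-1,1]$ such that $v_y=d_y\varphi$ satisfies $Pv_y=y-S(y)$.

We may take $d_y(x)$ jointly measurable. Indeed, the admissible pairs $(y,d)$ form a closed subset of the product of $\mathcal H$ and the weakly compact, metrizable unit ball of $L_2(P)$, so the measurable selection theorem applies. Projecting a jointly measurable version onto the subdifferential interval makes the inclusion hold for every $x$.

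Let $L=\langle v_Y,\Delta\rangle$, $\delta=r_{\widehat u}-r_{\widetilde u}$ and $B=PL-\widehat P\delta$. By convexity, $L\le\delta$ pointwise. Moreover,

$$\widehat F_Y(\widehat u)-\widehat F_Y(\widetilde u)=-B+\tfrac12\|\Delta\|^2,\tag{8}$$

and the left side is at most $-\frac12\|\Delta\|^2$. Since $c_\tau$ and $\bar c_\tau$ are non-decreasing,

$$\|\Delta\|^2\le B\le(P-\widehat P)c_\tau(L)+(P-\widehat P)\bar c_\tau(\delta).\tag{9}$$

**Step 3 (large differences):** Let a superscript $\circ$ indicate that $x'_1$ is replaced by an independent copy in the training data. For a random function $f$ that depends symmetrically on the unlabeled samples,

$$\mathbb E\widehat Pf=\mathbb Ef(x'_1),\qquad\mathbb EPf=\mathbb Ef^\circ(x'_1).\tag{10}$$

We have $\|Y-Y^\circ\|\le2/N$. By Lemma 1, $\widetilde u$ moves by at most $2/N$ and $\widehat u$ by at most $4/N$. Also, $Pr_{\widetilde u}$ and $\widehat Pr_{\widehat u}$ are at most $\|Y\|^2/4$. Hence Eq. (10) gives

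$$\mathbb E(P+\widehat P)(r_{\widehat u}+r_{\widetilde u})\le\mathbb E\|Y\|^2+6/N\le11\sigma^2 .\tag{11}$$

Since $|\delta-\delta^\circ|\le6/N$,

$$|\bar c_\tau(\delta^\circ)-\bar c_\tau(\delta)|\le\frac6N\mathbf 1\{\max(|\delta|,|\delta^\circ|)>\tau\}\le6\kappa(|\delta|+|\delta^\circ|).$$

Eqs. (10) and (11) now yield $\mathbb E(P-\widehat P)\bar c_\tau(\delta)\le66\kappa\sigma^2$.

**Step 4 (small differences):** We have $L_+\le r_{\widehat u}$. Since $B\ge0$, we also have $-PL\le\widehat Pr_{\widetilde u}$. Therefore Eq. (11) gives

$$\mathbb EP|L|=\mathbb E(2PL_+-PL)\le22\sigma^2 .$$

Split the unlabeled samples into two parts of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, both at least $N/3$. Let $\mathcal X$ be either part, of size $M$. Given the positive samples, Lemma 2 shows that $I(\mathcal X;Y)\le2k$, because $Y$ depends on $\mathcal X$ only through the $\xi_j$.

Let $U(\mathcal X,y)\in[0,2\tau]$ be the supremum of Lemma 5 for $v=v_y$. That lemma applies with $t=t_k$ for every $y$, and here $\eta=\kappa^2NM$. By Eq. (6),

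$$\mathbb EU(\mathcal X,Y)\le\frac{2k}{\kappa^2NM}+C\Big(\frac{t_k}M+\frac k{(\kappa M)^2}\Big)\le C\mathcal R .$$

Take $h=\Delta$ in the supremum and average over the two parts with weights $M/N$. This gives

$$\mathbb E(P-\widehat P)c_\tau(L)\le C\mathcal R+17\kappa\,\mathbb EP|L|+\tfrac12\mathbb E\|\Delta\|^2 .$$

Together with Eq. (9) and Step 3, we obtain $\mathbb E\|\Delta\|^2\le\mathbb EB\le C\mathcal R$.

**Step 5 (objective value):** Eqs. (8) and (9) give $|D(Y)|\le B+|(\widehat P-P)r_{\widetilde u}|$. We split $r_{\widetilde u}$ into $c_\tau(r_{\widetilde u})$ and $\bar c_\tau(r_{\widetilde u})$.

For fixed $y$, let $f=c_\tau(r_{S(y)})\in[0,\tau]$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ shows that

$$\mathbb E\exp\big(\eta\big[|(\widehat P_M-P)f|-\kappa Pf\big]\big)\le2 .$$

Applying Eq. (6) to each part as in Step 4 gives $\mathbb E|(\widehat P-P)c_\tau(r_{\widetilde u})|\le C\mathcal R$.

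For the other piece, let $a_u=\bar c_\tau(r_u)-P\bar c_\tau(r_u)$. Suppose that $\|u-u'\|\le2/N$, which is at most $\tau/2$. Then $|\bar c_\tau(r_{u'})-\bar c_\tau(r_u)|\le\frac2N\mathbf 1\{r_u>\tau/2\}$, and so

$$|a_{u'}-a_u|\le4\kappa(r_u+Pr_u).\tag{12}$$

Let $u_j$ be $S$ evaluated at $Y$ with the summand of $x'_j$ deleted. Define $u_{12}$ by deleting the summands of both $x'_1$ and $x'_2$. Put $A_j=a_{u_j}(x'_j)$. Lemma 1, Eq. (12) and the bound $r_u\le\|u\|$ give

$$\mathbb E\Big|\widehat Pa_{\widetilde u}-\frac1N\sum_jA_j\Big|\le8\kappa\,\mathbb EPr_{u_1}\le C\kappa\sigma^2,\qquad\mathbb EA_1^2\le\mathbb E\big[\|u_1\|Pr_{u_1}\big]\le C\sigma^3 .$$

Furthermore,

$$\mathbb EA_1A_2=\mathbb E\big[(a_{u_1}-a_{u_{12}})(x'_1)\,(a_{u_2}-a_{u_{12}})(x'_2)\big]\le64\kappa^2\,\mathbb E(Pr_{u_{12}})^2\le C\kappa^2\sigma^4 .$$

The equality holds because each added product vanishes on integrating over $x'_1$ or $x'_2$. The first inequality uses Eq. (12) and the independence of $x'_1$, $x'_2$ and $u_{12}$.

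Thus $\mathbb E(N^{-1}\sum_jA_j)^2\le C(\sigma^3/N+\kappa^2\sigma^4)$. It follows that $\mathbb E|\widehat Pa_{\widetilde u}|\le C(\sigma^{3/2}/\sqrt N+\mathcal R)$, as required.

**Step 6 (dimension-free bound):** Now take $Y=Z$. Step 2 and Eq. (10) give

$$\mathbb E\|\Delta\|^2\le\mathbb EB\le\mathbb E(P-\widehat P)\delta\le6/N .$$

Repeat the last argument of Step 5 with $a_u=r_u-Pr_u$, using $|a_{u'}-a_u|\le4/N$ in place of Eq. (12). This gives $\mathbb E|D(Z)|\le C(\sigma^{3/2}/\sqrt N+1/N)$.

**Non-monotone losses:** The proof used only $|s|\le1$ and the properties of $\chi_x$ listed in Section 3. For a general convex $\ell$, we have $1/2\in\partial\psi(0)$, so $\|\alpha^*\|\le3/(2\lambda)$. This bounds $s$ and $Z$ deterministically.

Hence $\widehat\alpha$ and $\alpha^*+T(Z)$ lie in a ball whose radius $R$ depends only on $\ell$ and $\lambda$. Replacing $\psi$ by tangent lines outside $[-R-1,R+1]$ changes no term of Eq. (3). Dividing the objective by a large enough constant then puts all slopes in $[-1/2,1/2]$, and the proof above applies. □

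### A.7. Proof of Theorem 7

**Construction:** Take orthonormal vectors $e_0,e_1,f_1,\dots,f_k$ and a number $q$ with $N^{-1/2}/300\le q\le1/100$. The values of $k$ and $q$ are chosen below. Put $\gamma=\min\{1/2,\sigma/(10q)\}$. The unlabeled patterns have four types, in which the signs and the index $i$ are uniform and independent.

| Type | Probability | $\varphi$ | $g^*$ | $s$ |
|---|---|---|---|---|
| A | $1/4-q$ | $-e_0/2$ | $-1$ | $s_A$ |
| B | $1/2$ | $\pm e_1$ | $0$ | $1/2$ |
| C | $1/4$ | $e_0/4$ | $1/2$ | $1/2$ |
| D | $q$ | $-e_0/2+\gamma e_1\pm f_i/2$ | $-1$ | $0$ |

Positive patterns are distributed as type B. This defines a valid PU problem because $\pi\le1/2$.

Set $s_A=(1/16+4\lambda)/(1/4-q)\in[0.25,0.35]$. The optimality condition then holds at $\alpha^*=2e_0$ with the listed $s$. The score is $Z=Z_0e_0+\zeta e_1$, and it does not depend on the indices or signs of the type D samples.

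**An event of constant probability:** Let $\widehat q_A,\widehat q_B,\widehat q$ be the frequencies of types A, B and D among the unlabeled samples. Since $N\ge(200C_0)^2$, both $N$ and $Nq$ are large when $C_0$ is large. Chebyshev's inequality and the Berry–Esseen theorem then show that, with probability at least $1/4$,

$$\widehat q_A\ge0.2,\qquad\widehat q_B\ge0.4,\qquad q/2\le\widehat q\le q-\tfrac12\sqrt{q/N}.$$

Given such types, $\zeta$ is a weighted sum of independent signs with variance $\pi^2/n+\widehat q_B/(4N)\ge\sigma^2/10$. By the Paley–Zygmund inequality and symmetry, $\zeta\ge\sigma/5$ with probability at least $1/24$.

Let $\mathcal A$ be the event that all these conditions hold and $\|Z\|\le\lambda$. Then $\Pr(\mathcal A)\ge1/96-C_0^{-2}\ge1/100$. This event is determined by the types and the signs of the type B and positive samples.

**The minimizers on $\mathcal A$:** For $\|u\|\le\lambda$ and $z=\langle u,\varphi\rangle$, the function $r_u$ equals $z_+/2-s_Az$ on type A, $z_+/2$ on type D, and zero otherwise. We may use these formulas for all $u$, because by Lemma 1 the minimizers lie in this ball either way.

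Write $u=u_0e_0+u_1e_1+\sum_ih_if_i$. In both $F_Z$ and $\widehat F_Z$, type A contributes at least $0.015|u_0|$, and it contributes zero when $u_0=0$. The type D term and the linear term together are $0.0075$-Lipschitz in $u_0$. So both minimizers have $u_0=0$.

Let $N_i^\pm$ count the type D samples with index $i$ and the given sign. At $u_0=0$,

$$\widehat F_Z=\frac{u_1^2}2-\zeta u_1+\sum_i\Big[\frac{h_i^2}2+\frac{N_i^+}{2N}\Big(\gamma u_1+\frac{h_i}2\Big)_++\frac{N_i^-}{2N}\Big(\gamma u_1-\frac{h_i}2\Big)_+\Big].\tag{13}$$

Optimality in $u_1$ gives $\widehat u_1\ge\zeta-\gamma q/2\ge\sigma/10$. On $|h_i|\le2\gamma\widehat u_1$, the $i$th bracket is $h_i^2/2+W_ih_i/(4N)$ plus a constant, where $W_i=N_i^+-N_i^-$. Outside this interval it increases with $|h_i|$. Hence

$$|\widehat h_i|\ge\min\big\{|W_i|/(4N),\ \gamma\sigma/5\big\}.\tag{14}$$

By symmetry, the minimizer of $F_Z$ has $h=0$, so $\min F_Z=-\frac12(\zeta-\gamma q/2)^2$. The minimum of Eq. (13) subject to $h=0$ is $-\frac12(\zeta-\gamma\widehat q/2)^2$. By strong convexity, on $\mathcal A$,

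$$-\lambda R_J\ge\frac\gamma2(q-\widehat q)\Big(\zeta-\frac{\gamma q}2\Big)+\frac12\|\widehat h\|^2\ge\frac{\gamma\sigma}{40}\sqrt{\frac qN}+\frac12\|\widehat h\|^2 .\tag{15}$$

**First choice of parameters:** Let $m$ be the smallest integer with $m\ge3$ and $(\sigma^4Nm)^{1/3}\ge\bar\rho/2$. Take $k=m-2$ and $q=\bar\rho/300$, noting that $\bar\rho\ge N^{-1/3}$.

We have $\bar t_{m-1}\ge\bar\rho/2$ and $k\le N\bar\rho$. This is immediate if $m=3$, and otherwise follows from the minimality of $m$ and Eq. (5). Our problem has $t_j\le q/4$ for $j\ge2$ and $t_j=0$ for $j\ge m$. So $t_j\le\bar t_j$ for all $j$.

Let $\beta=\sqrt{q/(kN)}$. Since $k\ge m/3$, we have $q^3\le10^{-6}\sigma^4Nk$. Therefore

$$\beta\le\min\{\sigma/10,\ \sigma^2/(50q)\}=\gamma\sigma/5 .$$

Condition on the variables that determine $\mathcal A$, and suppose that $\mathcal A$ holds. Then $W_i$ is a sum of i.i.d. symmetric variables with values in $\{0,\pm1\}$. Its variance is $\mu=N\widehat q/k\ge1/600$, and its fourth moment is at most $\mu+3\mu^2\le603\mu^2$.

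By the Paley–Zygmund inequality, $W_i^2\ge\mu/2$ with probability at least $c$. In that case Eq. (14) gives $|\widehat h_i|\ge\beta/8$. Thus

$$\mathbb E\big[\|\widehat h\|^2\mathbf 1_{\mathcal A}\big]\ge ck\beta^2\ge c\bar\rho/N .$$

Reversing all type D signs preserves the law of the data, fixes $Z$, and negates $\widehat h$. So $\mathbb E[\widehat h\,|\,Z]=0$, and every $\Gamma$ satisfies

$$\lambda^2\,\mathbb E\|\widehat\alpha-\alpha^*-\Gamma(Z)\|^2\ge\mathbb E\|\widehat h\|^2\ge c\bar\rho/N .$$

Eq. (15) also gives $\lambda\mathbb E|R_J|\ge c\bar\rho/N$.

**Second choice of parameters:** Take $k=1$ and $q=\sigma$, so that $\gamma=1/10$. This problem has $t_3=0$ and therefore belongs to the class. Eq. (15) gives $\lambda\mathbb E|R_J|\ge c\sigma^{3/2}/\sqrt N$. The larger of the two lower bounds on $\mathbb E|R_J|$ is at least half their sum. □

### A.8. Proof of Theorem 8

For sample sizes $n=n'=N_l$, $l\ge1$, let $\sigma_l$ be the corresponding scale, and put

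$$q_l=\frac{(\sigma_l^4N_l)^{1/3}}{300},\qquad\gamma_l=\min\Big\{\frac12,\frac{\sigma_l}{10q_l}\Big\},\qquad\theta_l=\frac{\gamma_l\sigma_l}{20}.$$

Choose $N_1$ large, and let $N_l$ grow so fast that

$$C_0\sigma_1\le\lambda,\qquad\sum_lq_l\le\frac1{100},\qquad N_l\sum_{j>l}q_j\to0,\qquad\frac{\sigma_l}{\min_{j<l}\theta_j}\to0 .$$

Use the construction of Appendix A.7 with $k=1$. Give type A probability $1/4-\sum_lq_l$, and replace type D by types $\mathrm D_l$ of probability $q_l$ with

$$\varphi=-\tfrac12(1+\theta_l/\lambda)e_0+\gamma_le_1\pm\tfrac12f_1 .$$

Again $\alpha^*=2e_0$. On $\mathrm D_l$ we have $s=0$ and $r_u=\frac12(\langle u,\varphi\rangle-\theta_l)_+$ for $\|u\|\le\lambda$.

At sample size $N_l$, with probability tending to one, no type $\mathrm D_j$ with $j>l$ is sampled and $\|Z\|<\min_{j<l}\theta_j$. The types with $j<l$ then contribute zero on the ball of radius $\|Z\|$, so they do not affect $\widehat S(Z)$.

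On the event $\mathcal A$ defined for type $\mathrm D_l$, the argument for $u_0=0$ still applies, with Lipschitz constant at most $0.01$. Eq. (13) holds with $\gamma_lu_1-\theta_l$ in place of $\gamma u_1$. This quantity is at least $\gamma_l\sigma_l/20$ at the minimizer, so Eq. (14) holds with $\gamma_l\sigma_l/10$ as its second entry.

Since $q_l^3\le10^{-6}\sigma_l^4N_l$, this entry is at least $\frac12\sqrt{q_l/N_l}$. The Paley–Zygmund argument of Appendix A.7 then shows that, with probability bounded away from zero,

$$|\widehat h_1|\ge\tfrac18\sqrt{q_l/N_l}\ge cN_l^{-2/3}.$$

By symmetry, $T(Z)$ has no $f_1$ component. Hence $\|R_\alpha\|\ge|\widehat h_1|/\lambda$, which proves the claim. □
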